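# A Pigeonhole Proof of the Regret Bounds for Proportional Learning

Claude

*Autonomous unpublished manuscript*

Abstract—**Kalathil and Rajagopal bounded the share regret and the cost regret of an index policy that schedules demand response consumers subject to fatigue. We derive both bounds from one comparison between two consumers. One is the most under-selected consumer, and the other is found by the pigeonhole principle after a common constant is added to all the means. The proof covers every horizon and arbitrary bounded load reductions. We also correct one clause of the original statement: the constant in the cost bound can be taken independent of the number of consumers for large horizons, but not for all horizons.**

## I. Introduction

A demand response aggregator must learn how much load each consumer can shed, while repeated requests make the consumers less responsive. Kalathil and Rajagopal [1] model this as a multi-armed bandit in which the $n$th selection of a consumer is discounted by $1/n$. The benchmark schedule selects consumers in proportion to their mean reductions $\mu_i$. The main theorem of [1] bounds the distance of an upper confidence policy from this benchmark, both in selection counts (share regret) and in savings (cost regret).

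In this paper we give a simpler proof of that theorem. The argument in [1] sums an index inequality over all consumers, treats over-selected and under-selected consumers separately, and returns to both cases for the cost regret. We estimate a single number, the largest relative shortfall, which controls both regrets. To do so, we add a confidence width $a$ to every mean and divide the horizon into quotas proportional to $\mu_j+a$. Some consumer meets its quota. At its last selection its index was small, so every index was small, and no consumer can have been far behind.

The shift by $a$ is the new ingredient. The under-selection step of [1] compares with a consumer $j$ that meets its unshifted quota. This gives a relative shortfall of order $a/\mu_j$, which is too large when $\mu_j$ is small. (A factor $\mu_i/\mu_j$ is dropped between equations (32) and (33) of [1].) The shift replaces $\mu_j$ by the average of the means, which is what the theorem requires.

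One clause of the printed theorem cannot be proved. The cost constant $C_2$ is said to be independent of the number of consumers, although equations (36) and (37) of [1] contain the factor $(\sum_i\mu_i)^{1/2}$. We keep that factor. Section V shows that the bound is false without it, and that it can be dropped once the horizon is large.

Related work: Comparing indices at the last selection of an over-selected arm is the method of [1]. It was used earlier by Carpentier et al. [2] for active learning, and by Carpentier and Munos [3] for stratified sampling with an index of the same shape. Using the fixed budget to pass from shortfalls to excesses also comes from this line of work. Without noise, the pigeonhole step is the classical quota argument for divisor methods of apportionment [4].

Aznag et al. [5] analyze a general family of such policies through fixed points of an associated dynamical system. Berthet and Perchet [6] use a Frank–Wolfe analysis for convex functions of the selection frequencies. They list the logarithmic objective as an example, and obtain rates of order $1/T$, up to logarithms, under smoothness and curvature assumptions. We know of no later proof of the theorem of [1] itself. The only outside result we use is Hoeffding's inequality.

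## II. Preliminaries and Model

There are $N\ge2$ consumers and $T\ge N$ rounds. (For $N=1$ both regrets vanish.) In round $t$ the aggregator selects one consumer $i$, using only past observations, and then sees the reduction $d_{i,t}$. The reductions are independent, with
$$\mathbb E[d_{i,t}]=\mu_i>0,\qquad 0\le d_{i,t}\le B .$$
We take $B\ge1$ without loss of generality. The aggregator need not know $B$. Write $\mu_{sum}=\sum_i\mu_i$ and $\mu_{min}=\min_i\mu_i$.

Let $t_i$ be the total number of selections of consumer $i$. Its proportional share is $t_i^*=\mu_iT/\mu_{sum}$, and we put $t^*_{min}=\min_i t_i^*$. The savings in the relaxed problem of [1] are $J=\sum_i\mu_i\log t_i$ and $J^*=\sum_i\mu_i\log t_i^*$. The two regrets are
$$R_S(T)=\mathbb E\Big[\sum_{i=1}^N|t_i-t_i^*|\Big],\qquad R_C(T)=\mathbb E\big[|J^*-J|\big].$$

We use Hoeffding's inequality in its martingale form [7, Section 2]. If $X_1,\dots,X_n\in[0,B]$ and $\mathbb E[X_s\mid X_1,\dots,X_{s-1}]=\mu$ for each $s$, then for $x>0$ their average exceeds $\mu+x$ with probability at most $e^{-2nx^2/B^2}$.

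## III. Comparison with Proportional Sharing

For positive $t_1,\dots,t_N$ with sum $T$, measure the largest shortfall by
$$D=\max_i\,\log\frac{t_i^*}{t_i}\ \ge 0 .$$

**Proposition 1.** *We have $\sum_i|t_i-t_i^*|\le 2TD$ and $0\le J^*-J\le\mu_{sum}D$.*

*Proof.* Since $t_i^*-t_i\le(1-e^{-D})t_i^*\le Dt_i^*$, the total shortfall is at most $TD$. The total excess equals the total shortfall, which gives the first claim. Next, $J^*-J=\sum_i\mu_i\log(t_i^*/t_i)$ is at most $\mu_{sum}D$ and at least $\sum_i\mu_i(1-t_i/t_i^*)=0$. □

## IV. Learning Algorithm and Its Regret

Let $\hat\mu_i(n)$ be the average of the first $n$ reductions observed from consumer $i$. The index of [1, (18)] is
$$g_i(n)=\frac{\hat\mu_i(n)+b_n}{n},\qquad b_n=\sqrt{\frac{M\log T}{n+1}} .$$

**Algorithm 1** (Proportional Learning, [1, Algorithm 2])

1. In the first $N$ rounds, select every consumer once.
2. In each remaining round, select a consumer maximizing $g_i(n_i)$, where $n_i$ counts its selections so far.

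**Theorem 1.** *For $M>2$ and all $T\ge N$, Algorithm 1 satisfies*
$$R_S(T)\le C_1\frac{N}{\sqrt{\mu_{min}}}\sqrt{\frac{4MT\log T}{\mu_{sum}}},\tag{1}$$
$$R_C(T)\le C_2\frac{N}{\sqrt{\mu_{min}}}\sqrt{\frac{4M\log T}{T}},\tag{2}$$
*with $C_1=30B^2$ and $C_2=15B^2\sqrt{\mu_{sum}}$.*

*Proof.* Put $c=6B\sqrt{M\log T}$ and $a=c/\sqrt{t^*_{min}}$.

*Confidence bounds.* List the observations of consumer $i$ in order, and continue the list with the constant $\mu_i$ after the last one. Each selection is made before its reduction is seen, so every entry has conditional mean $\mu_i$ given the earlier entries. Let $\mathcal E$ be the event that
$$\frac{\mu_i}{1+3Bb_n}-b_n\le\hat\mu_i(n)\le\mu_i+2Bb_n\qquad\text{for all } i\le N,\ n\le T.\tag{3}$$

By Hoeffding's inequality, each upper bound fails with probability at most $e^{-8nb_n^2}$. For the lower bound we use the usual Chernoff argument with $\theta=3b_n$. On $[0,B]$ we have $e^{-\theta x}\le\frac1{1+\theta x}\le1-\frac{\theta x}{1+\theta B}$, so successive conditioning gives
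$$\mathbb E\big[e^{-\theta n\hat\mu_i(n)}\big]\le e^{-\theta n\mu_i/(1+\theta B)}.$$
By Markov's inequality, each lower bound fails with probability at most $e^{-3nb_n^2}$. As $nb_n^2\ge\log T$, we get $\mathbb P(\mathcal E^c)\le2NT\cdot T^{-3}\le2/T$.

On $\mathcal E$ the indices satisfy
$$\frac{\mu_i}{n+c\sqrt n}\le g_i(n)\le\frac{\mu_i+c/\sqrt{n+1}}{n+1}.\tag{4}$$
The left side follows from $3Bnb_n\le c\sqrt n$. For the right side, $1/n\le2b_n$ gives $(n+1)g_i(n)\le\hat\mu_i(n)+B/n+2b_n\le\mu_i+6Bb_n$.

*The comparison.* The shifted quotas $T(\mu_j+a)/(\mu_{sum}+Na)$ sum to $T$. Hence some consumer $j$ has
$$t_j\ge\frac{T(\mu_j+a)}{\mu_{sum}+Na}\ge t^*_{min}.\tag{5}$$
The second inequality holds because both $\mu_j/\mu_{sum}$ and $a/(Na)$ are at least $\mu_{min}/\mu_{sum}$.

Let $i$ attain the maximum defining $D$. On $\mathcal E$,
$$\frac{\mu_i}{t_i+c\sqrt{t_i}}\le\frac{\mu_j+c/\sqrt{t_j}}{t_j}\le\frac{\mu_j+a}{t_j}\le\frac{\mu_{sum}+Na}{T}.\tag{6}$$
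The last two inequalities follow from (5). The first is immediate if $t_j=1$, since $\mu_i\le B\le c$. Otherwise, at the last selection of $j$ we had $g_i(n)\le g_j(t_j-1)$ for some $1\le n\le t_i$, and (4) applies.

Since $t_i=e^{-D}t_i^*$ and $c\le a\sqrt{t_i^*}$, the first denominator in (6) is at most $(1+a)e^{-D/2}t_i^*$. Using $\mu_i/t_i^*=\mu_{sum}/T$, we obtain $e^{D/2}\le(1+a)(1+Na/\mu_{sum})$. Therefore
$$D\le2a+\frac{2Na}{\mu_{sum}}\qquad\text{on }\mathcal E.\tag{7}$$

*Expectation.* We always have $D\le\log T$, because every consumer is selected at least once. So $\mathcal E^c$ contributes at most $2(\log T)/T\le a$ to $\mathbb E[D]$. With $\mu_{sum}\le BN$, this gives
$$\mathbb E[D]\le\frac{5BNa}{\mu_{sum}}=15B^2N\sqrt{\frac{4M\log T}{\mu_{min}\,\mu_{sum}\,T}}.$$
By Proposition 1, multiplying by $2T$ gives (1), and multiplying by $\mu_{sum}$ gives (2). □

**Remark 1.** *The proof in [1] divides the index by $n+1$, whereas its definition divides by $n$. Theorem 1 holds for both versions. The smaller index clearly obeys the upper bound in (4). It obeys the lower bound because $(n+1)(1+3Bb_n)\le n+(1+3\sqrt2)B\sqrt{nM\log T}\le n+c\sqrt n$.*

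## V. Dependence on the Number of Consumers

The constant $C_1$ is independent of $N$ and $T$, as stated in [1]. This section settles the corresponding claim for $C_2$. It is not needed for Theorem 1.

**Proposition 2.** *(i) No $C_2$ independent of $N$ and $T$ makes (2) true for all $T\ge N$, even without noise and with $B$, $M$ and $\mu_{min}$ fixed.*

*(ii) For fixed $N$, $B$, $M$ and means, $R_C(T)=O((\log T)/T)$. In particular, (2) holds with $C_2=1$ for all sufficiently large $T$.*

*Proof.* Put $r_i=t_i/t_i^*$. Since $\sum_i\mu_ir_i=\mu_{sum}$,
$$J^*-J=\sum_{i=1}^N\mu_i(r_i-1-\log r_i),\tag{8}$$
and every term is nonnegative.

(i) Let $N$ be even and $T=2N$. Give half of the consumers mean $1$ and the others mean $1/7$. Each consumer in the second half has $t_i^*=1/2$, so $r_i\ge2$. By (8), $R_C(T)\ge N(1-\log2)/14$. The right side of (2) equals $C_2\sqrt{14MN\log(2N)}$. Hence $C_2$ must grow at least as fast as $\sqrt{N/\log N}$.

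(ii) We have $r-1-\log r\le(r-1)^2/r$ and $1/r_i\le e^D$. Proposition 1 gives $|r_i-1|\le2D\mu_{sum}/\mu_{min}$. Thus (8) yields
$$J^*-J\le4e^DD^2\mu_{sum}^3/\mu_{min}^2 .$$
On $\mathcal E$ this is $O((\log T)/T)$ by (7). The event $\mathcal E^c$ contributes at most $2\mu_{sum}(\log T)/T$ to $R_C(T)$. □

In example (i), $\mu_{sum}=4N/7$. The factor $\sqrt{\mu_{sum}}$ in Theorem 1 is therefore necessary, up to a logarithmic factor.

## VI. Conclusion

Both regret bounds for proportional learning follow from the chain (6), which compares the most under-selected consumer with one that meets a shifted quota. The share bound holds as stated in [1]. The cost bound holds as stated for large horizons, and for every horizon once the factor $\sqrt{\mu_{sum}}$ is restored.

## References

[1] D. Kalathil and R. Rajagopal, "Online learning for demand response," in *Proc. 53rd Annual Allerton Conference on Communication, Control, and Computing*, 2015.

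[2] A. Carpentier, A. Lazaric, M. Ghavamzadeh, R. Munos, and P. Auer, "Upper-confidence-bound algorithms for active learning in multi-armed bandits," in *Algorithmic Learning Theory*, 2011, pp. 189–203. Extended version with A. Antos, arXiv:1507.04523.

[3] A. Carpentier and R. Munos, "Finite-time analysis of stratified sampling for Monte Carlo," in *Advances in Neural Information Processing Systems 24*, 2011, pp. 1278–1286.

[4] M. L. Balinski and H. P. Young, *Fair Representation: Meeting the Ideal of One Man, One Vote*, 2nd ed. Brookings Institution Press, 2001.

[5] A. Aznag, R. Cummings, and A. N. Elmachtoub, "An active learning framework for multi-group mean estimation," arXiv:2505.14882, 2025.

[6] Q. Berthet and V. Perchet, "Fast rates for bandit optimization with upper-confidence Frank-Wolfe," arXiv:1702.06917, 2017.

[7] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.
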